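# Fixed Search Patterns for Discrete $L_1$–Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** A pattern search with fixed directions may stall at a nonoptimal kink of $\|A^Tx-b\|_1$, where $A$ is $n\times m$ of rank $n$. We ask how bad such a point can be, and how many directions make it nearly optimal for every $b$. If the convex hull of the normalized directions approximates the unit ball of $\|A^T\cdot\|_1$ within a factor $\kappa<2$, then the value at a stalling point is at most $\kappa/(2-\kappa)$ times the minimum, and this is sharp. For $0<\epsilon\le1$, the worst-case number of directions needed for the ratio $1+\epsilon$ is $(\Theta(1)\min\{m/n,\epsilon^{-1/2}\})^{n-1}$. The lower bound persists if the directions may depend on the nearby hyperplanes of nondifferentiability. A finite ratio can require exponentially many directions, but fewer than $2^n$ suffice for $n\ge9$, and $1.77^n$ suffice for large $n$. As a consequence, the Hadwiger–Boltyanski illumination conjecture holds for the unit balls of all subspaces of $L_1$ of dimension at least 9.

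**Keywords** Pattern search methods · Nonsmooth optimization · Linear $L_1$–estimation · Approximation by polytopes · Illumination

## 1 Introduction

Pattern search methods compare the value of the objective function at the current iterate with its values at trial points along finitely many directions. For smooth functions, any positive spanning set contains a descent direction at each nonstationary point, and the convergence theory rests on this fact [1, 2]. For nonsmooth functions, the theory gives only nonnegative generalized derivatives along the directions used [3], and this conclusion cannot be improved in general [4].

Two remedies are known. One is to make the directions asymptotically dense [5]. The other is to adapt them to the set of nondifferentiability, as is done for linear constraints in [6]. Bogani, Gasparo and Papini [7] developed the second remedy for the problem

$$\min_{x\in\mathbb R^n} f(x):=\|A^Tx-b\|_1, \tag{1}$$

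where $A\in\mathbb R^{n\times m}$, $b\in\mathbb R^m$ and $m>n\ge2$; see [8] for an extension. They showed by an example that a positive spanning set can miss every descent direction of $f$. They then proved that the generators of the cones cut out by the hyperplanes of nondifferentiability through $x$ never do. There are at most $2n$ such generators at a nondegenerate point, but there can be $2\binom{l}{n-1}$ of them at a point lying on $l$ hyperplanes.

In this paper we ask what is lost if the directions are not adapted at all. We choose one pattern for the matrix $A$ and use it for every $b$ and at every point. How far from optimal can a stalling point be, and how large must the pattern be to keep this error small? We have not found these questions in the literature; see [9] for a recent survey.

The answers are governed by the norm $\|v\|_A:=\|A^Tv\|_1$. Suppose that the convex hull of the normalized directions approximates its unit ball within a factor $\kappa<2$. We prove that every stalling point satisfies

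$$f(x)\le\frac{\kappa}{2-\kappa}\,\min f ,$$

whatever the degeneracy or the conditioning of the problem. Next, let $0<\epsilon\le1$, and let $\nu(n,m,\epsilon)$ be the least number of directions that guarantees the ratio $1+\epsilon$, in the worst case over $A$ of rank $n$. We prove that

$$(\mu/33)^{n-1}\le\nu(n,m,\epsilon)\le(C\mu)^{n-1},\qquad \mu:=\min\{m/n,\ \epsilon^{-1/2}\}, \tag{2}$$

with an absolute constant $C$. The square root is due to the $L_1$ structure: for $L_\infty$–approximation, order $\epsilon^{-(n-1)}$ directions can be necessary in fixed dimension. The lower bound in (2) also applies to rules that choose the directions from $A$, $x$ and the hyperplanes near $x$. In the worst case, therefore, conforming to the local geometry saves at most a constant factor per dimension.

For $b=0$, a pattern that stalls only at the minimizer is the same as a set of directions that illuminates the unit ball of $\|\cdot\|_A$. The Hadwiger–Boltyanski conjecture states that an $n$-dimensional convex body can be illuminated by $2^n$ directions, and by fewer unless it is a parallelotope; see [10]. The general estimates known to us exceed $2^n$. Rogers' bound $O(2^nn\log n)$ for symmetric bodies [10, Corollary 2.12] was recently extended to all bodies by Gorodzha [11]. The conjecture is known for zonoids [12], but we have not found a published proof for their polars, which are the unit balls of subspaces of $L_1$. We prove it for these bodies when $n\ge9$, with the bound $1.77^n$ for large $n$. We also show that exponential growth is unavoidable in this class. Dimensions $4\le n\le8$ are not settled here.

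Our arguments build on earlier ideas. The case $\kappa=1$ is the classical theory of conformal decompositions into elementary vectors [13]. Its use for separable convex functions, and for estimating the best step, is found in [14, 15]. The polytopes behind our upper bounds come from Naszódi, Nazarov and Ryabogin [16] and from the Chebyshev polynomial method of Barvinok [17]. The new step is a subadditivity inequality that needs no conformality and remains useful up to $\kappa=2$.

Section 2 contains definitions and preliminary results. In Sect. 3 we prove the basic inequality, and in Sect. 4 we apply it to two algorithms. Section 5 constructs small patterns and derives the illumination bounds. Section 6 proves the lower bounds, and Sect. 7 lists some open questions.

We use the following notation: $a_j$ is the $j$th column of $A$; $\rho_j(x):=a_j^Tx-b_j$; $\mathcal I(x):=\{j:\rho_j(x)=0\}$; $e_i$ is the $i$th coordinate vector; $t_+:=\max\{t,0\}$; $T_\ell$ is the Chebyshev polynomial of degree $\ell$.

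## 2 Background

We study problem (1) under the following assumption.

**Assumption 2.1** $\operatorname{rank}(A)=n$.

Then $\|\cdot\|_A$ is a norm, and we denote its unit ball by $K$. The triangle inequality gives

$$|f(x)-f(y)|\le\|x-y\|_A\le f(x)+f(y). \tag{3}$$

Hence $f$ has bounded level sets and a minimizer $x^*$. We write $f^*:=f(x^*)$. The right directional derivative of $f$ is

$$Df(x,v)=\sum_{j\in\mathcal I(x)}|a_j^Tv|+\sum_{j\notin\mathcal I(x)}\operatorname{sign}(\rho_j(x))\,a_j^Tv. \tag{4}$$

**Definition 2.1** A *pattern* is a nonempty finite set $\mathcal P\subset\mathbb R^n\setminus\{0\}$. A point $x$ is *$\mathcal P$-stationary* if $Df(x,d)\ge0$ for all $d\in\mathcal P$. The pattern has *ratio* $R$ for $A$ if, for every $b\in\mathbb R^m$, every $\mathcal P$-stationary point satisfies $f(x)\le Rf^*$.

By convexity, $x$ is $\mathcal P$-stationary if and only if $f(x+\Delta d)\ge f(x)$ for all $\Delta>0$ and $d\in\mathcal P$. Thus these are exactly the points from which a search along $\mathcal P$ cannot move with any steplength.

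**Definition 2.2** Let $\hat{\mathcal P}:=\{d/\|d\|_A:d\in\mathcal P\}$. We denote by $\kappa(\mathcal P)\in[1,\infty]$ the least $s>0$ such that $K\subset s\operatorname{conv}\hat{\mathcal P}$, with $\kappa(\mathcal P)=\infty$ if there is none.

This definition makes sense for any norm. For the Euclidean norm and a positive spanning set, $1/\kappa(\mathcal P)$ is the cosine measure of [2]. Items (i) and (ii) below also hold for any norm.

**Proposition 2.1**

(i) *If $\kappa:=\kappa(\mathcal P)<\infty$, every $u\in\mathbb R^n$ can be written as $u=\sum_{i=1}^n\lambda_id_i$, with $d_i\in\mathcal P$, $\lambda_i\ge0$ and $\sum_i\lambda_i\|d_i\|_A\le\kappa\|u\|_A$.*

(ii) *If $\mathcal P\subset K\subset s\operatorname{conv}\mathcal P$ with $s>0$, then $\kappa(\mathcal P)\le s$.*

(iii) *The polytope $K$ has at most $2\binom m{n-1}$ vertices.*

*Proof* (i) Let $u\ne0$. The ray through $u$ leaves $\operatorname{conv}\hat{\mathcal P}$ at a point $u/\lambda$ with $\lambda\le\kappa\|u\|_A$. This point lies in a facet, so by Carathéodory's theorem it is a convex combination of $n$ elements of $\hat{\mathcal P}$.

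(ii) The origin belongs to $\operatorname{conv}\mathcal P$, hence to $\operatorname{conv}\hat{\mathcal P}$. Each $d\in\mathcal P$ lies between the origin and $d/\|d\|_A$, so $\operatorname{conv}\mathcal P\subset\operatorname{conv}\hat{\mathcal P}$.

(iii) Let $v$ be a vertex, and let $E$ be the subspace orthogonal to all $a_j$ with $a_j^Tv=0$. The restriction of the norm to $E$ is linear near $v$. If $\dim E\ge2$, then $v$ is the midpoint of a segment in $\partial K$, which is impossible. Thus $E$ is a line determined by $n-1$ columns, and it meets $\partial K$ twice. □

We need two results from convex geometry.

**Proposition 2.2** (Naszódi, Nazarov and Ryabogin [16]) *There is an absolute constant $C_0$ with the following property. If $B\subset\mathbb R^n$ is a convex body with center of mass at the origin and $0<\delta<1/2$, there is a polytope $Q$ with at most $C_0^n\delta^{-(n-1)/2}$ vertices such that $(1-\delta)B\subset Q\subset B$.*

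**Proposition 2.3** (Kashin [18]; see also [19, Chap. 6]) *There is an absolute constant $C_1$ with the following property. If $n\le3m/4$, there is an $n$-dimensional subspace $V\subset\mathbb R^m$ such that $\sqrt m\,\|w\|_2\le C_1\|w\|_1$ for all $w\in V$.*

## 3 Descent Directions

We begin with an example that shows what can be expected. For $1<\kappa\le2$, let

$$f(x_1,x_2):=\tfrac\kappa2|x_1|+\left(1-\tfrac\kappa2\right)|x_1-1|+|x_2|,\qquad \mathcal P:=\{(\pm1,\pm(\kappa-1))^T,\ (0,\pm1)^T\}. \tag{5}$$

Here $\|v\|_A=|v_1|+|v_2|$. The set $\operatorname{conv}\hat{\mathcal P}$ contains $\pm e_1/\kappa$ and $\pm e_2$, and it lies in the strip $|v_1|\le1/\kappa$. Hence $\kappa(\mathcal P)=\kappa$. At $x=e_1$ we have

$$Df(x,v)=\tfrac\kappa2v_1+\left(1-\tfrac\kappa2\right)|v_1|+|v_2|,$$

which is nonnegative on $\mathcal P$. On the other hand, $f(x)=\kappa/2$ and $f^*=f(0)=1-\kappa/2$. So the ratio is at least $\kappa/(2-\kappa)$, and there is no finite ratio when $\kappa=2$.

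We will show that nothing worse can happen. The key is to measure how far the change in $f$ falls short of the length of the step.

**Lemma 3.1** *Given $x\in\mathbb R^n$, let $\psi(v):=\|v\|_A+f(x)-f(x+v)$. Then $\psi(v+w)\le\psi(v)+\psi(w)$ for all $v,w\in\mathbb R^n$, and $\lambda\mapsto\psi(\lambda v)$ is nondecreasing for $\lambda\ge0$.*

*Proof* For $\rho\ge0$ and $t\in\mathbb R$, the three cases $t\ge0$, $-\rho\le t<0$ and $t<-\rho$ give

$$|t|+|\rho|-|\rho+t|=2\min\{\rho,(-t)_+\}.$$

By symmetry, it follows that

$$\psi(v)=2\sum_{j=1}^m\min\left\{|\rho_j(x)|,\ \left(-\operatorname{sign}(\rho_j(x))\,a_j^Tv\right)_+\right\}.$$

Each term is a nonnegative sublinear function of $v$, truncated at a nonnegative constant. Such a function has both properties. □

**Theorem 3.1** *Let $\kappa:=\kappa(\mathcal P)<\infty$ and $L:=\max_{d\in\mathcal P}\|d\|_A$, and let $x,y\in\mathbb R^n$.*

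(i) *There exist $d\in\mathcal P$ and $\lambda\ge0$ such that*

$$n\,[f(x)-f(x+\lambda d)]\ge f(x)-f(y)-(\kappa-1)\|y-x\|_A.$$

(ii) *If $\Delta>0$ and $f(x+\Delta d)\ge f(x)$ for all $d\in\mathcal P$, then*

$$f(x)-f(y)\le(\kappa-1)\|y-x\|_A+nL\Delta.$$

*Proof* Decompose $u:=y-x$ as in Proposition 2.1(i). By Lemma 3.1,

$$\|u\|_A+f(x)-f(y)=\psi(u)\le\sum_{i=1}^n\psi(\lambda_id_i). \tag{6}$$

The right-hand side is at most $\kappa\|u\|_A+\sum_i[f(x)-f(x+\lambda_id_i)]$. Taking the largest term of the last sum proves (i).

Under the hypothesis of (ii), $\psi(\Delta d)\le\Delta\|d\|_A$ for all $d\in\mathcal P$. Monotonicity and subadditivity give

$$\psi(\lambda_id_i)\le\lceil\lambda_i/\Delta\rceil\,\psi(\Delta d_i)\le(\lambda_i+\Delta)\|d_i\|_A.$$

So the right-hand side of (6) is at most $\kappa\|u\|_A+nL\Delta$. □

For $\kappa<2$, we write $R_\kappa:=\kappa/(2-\kappa)$. By (3),

$$f(x)-f^*-(\kappa-1)\|x^*-x\|_A\ge(2-\kappa)\,\big(f(x)-R_\kappa f^*\big). \tag{7}$$

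**Theorem 3.2** *If $\kappa:=\kappa(\mathcal P)<2$, then $\mathcal P$ has ratio $R_\kappa$ for $A$. Neither the constant $R_\kappa$ nor the threshold 2 can be improved in general.*

*Proof* If $x$ is $\mathcal P$-stationary, Theorem 3.1(ii) applies with $y=x^*$ and every $\Delta>0$. Let $\Delta\to0$ and use (7). Sharpness follows from (5). □

*Remark 3.1* A fixed pattern can also identify the solution exactly. Suppose that $f(x)-f^*\ge\alpha\|x-x^*\|_A$ for all $x$, with $\alpha>\kappa-1$. Then Theorem 3.1(ii) shows that $x^*$ is the only $\mathcal P$-stationary point. For a consistent system we can take $\alpha=1$. More generally, suppose that the nonzero residuals at $x^*$ are indexed by a set $S$ such that $\sum_{j\in S}|a_j^Tv|\le\beta\|v\|_A$ for all $v$. Then we can take $\alpha=1-2\beta$, however large those residuals are.

## 4 Algorithms and Convergence Results

We first consider the simplest pattern search. It uses no information about the hyperplanes of nondifferentiability.

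**Algorithm 4.1** Data: $x^0\in\mathbb R^n$; $\Delta_0>0$; a pattern $\mathcal P\subset\mathbb Q^n$.

For $k=0,1,\dots$, proceed as follows.

- Step 1. If $f(x^k+\Delta_kd)<f(x^k)$ for some $d\in\mathcal P$, choose such a $d$ and set $x^{k+1}:=x^k+\Delta_kd$ and $\Delta_{k+1}:=\Delta_k$.
- Step 2. Otherwise, call the iteration unsuccessful and set $x^{k+1}:=x^k$ and $\Delta_{k+1}:=\Delta_k/2$.

Any pattern with finite $\kappa$ can be made rational with an arbitrarily small increase of $\kappa$. The matrix $A$ need not be rational.

**Theorem 4.1** *Let $\kappa:=\kappa(\mathcal P)<2$. At every unsuccessful iteration of Algorithm 4.1,*

$$f(x^k)\le R_\kappa f^*+\frac{nL\Delta_k}{2-\kappa}.$$

*Moreover, $\lim_kf(x^k)\le R_\kappa f^*$.*

*Proof* The inequality follows from Theorem 3.1(ii) and (7). While the steplength is constant, the iterates are distinct points of a translated lattice in a bounded level set. Hence infinitely many iterations are unsuccessful, and $\Delta_k\to0$. □

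If several steplengths are tried along each direction, we obtain a rate that does not depend on the conditioning of $A$.

**Algorithm 4.2** Data: $x^0\in\mathbb R^n$; $0<\delta\le1$; a pattern $\mathcal P=\hat{\mathcal P}$ with $\kappa:=\kappa(\mathcal P)<2$.

Set $\theta:=(2-\kappa)/n$ and $J:=\lceil\log_2(2/(\theta\delta))\rceil$. For $k=0,1,\dots$, proceed as follows.

- Step 1. Form $X^k:=\{x^k\}\cup\{x^k+2^{-j}f(x^k)\,d:\ d\in\mathcal P,\ j=0,\dots,J\}$.
- Step 2. Let $x^{k+1}$ minimize $f$ over $X^k$.

**Theorem 4.2** *In Algorithm 4.2, whenever $f(x^k)>(1+\delta)R_\kappa f^*$,*

$$f(x^{k+1})-R_\kappa f^*\le(1-\theta/2)\,\big(f(x^k)-R_\kappa f^*\big). \tag{8}$$

*If $x^0$ is the least squares solution of $A^Tx=b$, then $f(x^k)\le(1+\delta)R_\kappa f^*$ for all*

$$k\ge\frac{2n}{2-\kappa}\,\ln\frac{\sqrt m}{\delta}.$$

*Proof* Write $x:=x^k$ and $G:=f(x)-R_\kappa f^*$. The hypothesis of (8) gives $G>\delta f(x)/2>0$. By Theorem 3.1(i) and (7), there are $d\in\mathcal P$ and $\lambda\ge0$ with $f(x)-f(x+\lambda d)\ge\theta G$. Then (3) yields

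$$\theta\delta f(x)/2<\lambda<2f(x).$$

Let $j\ge0$ be the least integer such that $2^{-j}f(x)\le\lambda$. Then $j\le J$ and $2^{-j}f(x)>\lambda/2$. By convexity, the corresponding trial point decreases $f$ by at least $\theta G/2$. This proves (8).

The least squares solution satisfies

$$f(x^0)\le\sqrt m\,\|A^Tx^0-b\|_2\le\sqrt m\,\|A^Tx^*-b\|_2\le\sqrt m\,f^*.$$

Suppose that the last assertion fails at an index $k$ in the stated range. Since $f(x^k)$ is nonincreasing, (8) applies at all earlier indices. It gives $f(x^k)-R_\kappa f^*\le e^{-k\theta/2}\sqrt m\,f^*\le\delta R_\kappa f^*$, a contradiction. □

## 5 Small Patterns

We now estimate the number of directions that these results require. The first theorem is the upper bound in (2).

**Theorem 5.1** *There is an absolute constant $C$ such that, for $0<\epsilon\le1$, every $A$ satisfying Assumption 2.1 admits a pattern of ratio $1+\epsilon$ with at most $(C\mu)^{n-1}$ directions, where $\mu=\min\{m/n,\epsilon^{-1/2}\}$.*

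*Proof* The vertices of $K$ form a pattern with $\kappa=1$, hence of ratio 1. By Proposition 2.1(iii), their number is at most

$$2\binom m{n-1}\le2\left(\frac{em}{n-1}\right)^{n-1}\le\left(\frac{4em}{n}\right)^{n-1}.$$

Alternatively, apply Proposition 2.2 to $K$ with $\delta=\epsilon/4$, and let $\mathcal P$ be the set of vertices of $Q$. It has at most $C_0^n(4/\epsilon)^{(n-1)/2}$ elements. By Proposition 2.1(ii), $\kappa(\mathcal P)\le1/(1-\delta)$. By Theorem 3.2, $\mathcal P$ has ratio $1/(1-2\delta)\le1+\epsilon$. We take the smaller of the two patterns. □

A finite ratio needs only $\kappa<2$, and we want to achieve this with fewer than $2^n$ directions. For large $n$, Barvinok's theorem [17] would suffice. To reach $n=9$, we replace the spectral sparsification in his proof by the exchange argument for determinant maximization known in optimal design [20].

Let $W$ be the space of polynomials on $\mathbb R^n$ of degree at most $\ell$ that have the same parity as $\ell$. Its dimension is

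$$h:=\sum_{i=0}^{\lfloor\ell/2\rfloor}\binom{n+\ell-2i-1}{n-1}\le\binom{n+\ell}{\ell}.$$

**Lemma 5.1** *Let $\ell\ge1$, $s>1$ and $N\ge h$ satisfy*

$$\frac{Nh}{N-h+1}<T_\ell(s)^2. \tag{9}$$

*Then every norm on $\mathbb R^n$ admits a pattern with at most $2N$ directions and $\kappa<s$.*

*Proof* Let $B$ be the unit ball, and let $\phi(x)\in\mathbb R^h$ list the monomials that span $W$. Choose $d_1,\dots,d_N\in B$ to maximize

$$\det\sum_{i=1}^N\phi(d_i)\phi(d_i)^T.$$

The maximum is positive because $\phi(B)$ spans $\mathbb R^h$.

Given $x\in B$, set $d_0:=x$ and

$$M:=\sum_{i=0}^N\phi(d_i)\phi(d_i)^T,\qquad t_i:=\phi(d_i)^TM^{-1}\phi(d_i).$$

Deleting the $i$th term from $M$ multiplies its determinant by $1-t_i$. By maximality, $t_0\le t_i$ for all $i$. Since $\sum_{i=0}^Nt_i=h$, we get $t_0\le h/(N+1)$. For $g=c^T\phi\in W$, the Cauchy–Schwarz inequality gives

$$g(x)^2\le t_0\,c^TMc=t_0\Big(g(x)^2+\sum_{i=1}^Ng(d_i)^2\Big).$$

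Therefore

$$g(x)^2\le\frac h{N-h+1}\sum_{i=1}^Ng(d_i)^2\qquad\text{for all }x\in B,\ g\in W. \tag{10}$$

Choose $s'\in(1,s)$ for which (9) still holds. Let $y\in\mathbb R^n$ satisfy $|y^Td_i|\le1$ for $i=1,\dots,N$, and apply (10) to $g(x):=T_\ell(y^Tx)$. Since $|T_\ell|\le1$ on $[-1,1]$, we obtain $|T_\ell(y^Tx)|<T_\ell(s')$. Hence $|y^Tx|\le s'$ for all $x\in B$. By separation, $B\subset s'\operatorname{conv}\{\pm d_1,\dots,\pm d_N\}$. The nonzero points $\pm d_i$ form the required pattern, by Proposition 2.1(ii). □

For $s=2$, we have $T_\ell(2)=7,\ 26,\ 97,\ 362$ for $\ell=2,3,4,5$. If $T:=T_\ell(2)$ satisfies $T^2>h$, then (9) holds with

$$N:=\left\lfloor\frac{T^2(h-1)}{T^2-h}\right\rfloor+1.$$

The resulting bounds are listed in Table 1.

**Table 1** Numbers $2N$ of directions sufficient for $\kappa<2$

| $n$ | $\ell$ | $h$ | $2N$ | $2^n$ |
|---|---|---|---|---|
| 4 | 2 | 11 | 26 | 16 |
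| 5 | 2 | 16 | 46 | 32 |
| 6 | 2 | 22 | 78 | 64 |
| 7 | 2 | 29 | 138 | 128 |
| 8 | 2 | 37 | 296 | 256 |
| 9 | 3 | 174 | 466 | 512 |
| 10 | 3 | 230 | 696 | 1024 |
| 11 | 3 | 297 | 1056 | 2048 |
| 12 | 3 | 376 | 1692 | 4096 |
| 13 | 3 | 468 | 3036 | 8192 |
| 14 | 4 | 2486 | 6756 | 16384 |
| 15 | 4 | 3181 | 9610 | 32768 |
| 16 | 4 | 4013 | 13992 | 65536 |

**Theorem 5.2** *Consider any norm on $\mathbb R^n$.*

(i) *If $n\ge9$, there is a pattern with fewer than $2^n$ directions and $\kappa<2$.*

(ii) *If $n$ exceeds an absolute constant, there is a pattern with at most $1.77^n$ directions and $\kappa<1.998$.*

*For the norm $\|\cdot\|_A$, these patterns have finite ratio and ratio 999, respectively.*

*Proof* Taking $N=2h$ in Lemma 5.1, we see that $4h$ directions give $\kappa<s$ whenever $2h\le T_\ell(s)^2$.

(i) Table 1 covers $9\le n\le16$. For $n\ge17$, let $\ell:=\lceil n/4\rceil$ and $H_n:=\binom{n+\ell}\ell$. It suffices to prove that

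$$2H_n\le T_\ell(2)^2\qquad\text{and}\qquad4H_n<2^n. \tag{11}$$

For $n=17,18,19,20$, we have $\ell=5$ and $H_n=26334,\ 33649,\ 42504,\ 53130$, so (11) holds. Passing from $n$ to $n+4$ increases $\ell$ by one. Since $4\ell-3\le n\le4\ell$ and $\ell\ge5$,

$$\frac{H_{n+4}}{H_n}=\frac{n+\ell+5}{\ell+1}\prod_{i=1}^4\Big(1+\frac\ell{n+i}\Big)\le5\Big(\frac{23}{18}\Big)^4<13.4.$$

The recurrence $T_{\ell+1}(2)=4T_\ell(2)-T_{\ell-1}(2)$ gives first $T_\ell(2)\ge3T_{\ell-1}(2)$, and then $T_{\ell+1}(2)\ge\frac{11}3T_\ell(2)$. As $13.4<(11/3)^2<2^4$, (11) follows by induction.

(ii) Let $\alpha:=0.217$ and $\ell:=\lceil\alpha n\rceil$. As $n\to\infty$,

$$\frac1n\ln\binom{n+\ell}{\ell}\to(1+\alpha)\ln(1+\alpha)-\alpha\ln\alpha<0.5706,$$

$$\frac1n\ln T_\ell(1.998)^2\to2\alpha\operatorname{arcosh}(1.998)>0.5710.$$

Also $\ln1.77>0.5709$. Thus $2h\le T_\ell(1.998)^2$ and $4h\le1.77^n$ for large $n$.

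The last assertion follows from Theorem 3.2. □

A direction $d$ *illuminates* a boundary point $x$ of a convex body $B$ if $x+\lambda d$ is interior to $B$ for some $\lambda>0$. The illumination number $I(B)$ is the least number of directions that illuminate all boundary points. A *polar zonoid* is the unit ball of a norm of the form

$$\|v\|=\int_{S^{n-1}}|a^Tv|\,d\omega(a),$$

where $\omega$ is a finite positive Borel measure. This class consists of the unit balls of the $n$-dimensional subspaces of $L_1$, and it includes all central sections of cross-polytopes.

**Theorem 5.3** *Every $n$-dimensional polar zonoid $B$ satisfies $I(B)<2^n$ if $n\ge9$, and $I(B)\le1.77^n$ if $n$ exceeds an absolute constant. For $4\le n\le16$, $I(B)$ is at most the number $2N$ in Table 1.*

*Proof* The proofs of Lemma 3.1 and Theorem 3.1 apply to $f:=\|\cdot\|$, with the sum over $j$ replaced by an integral. Let $\kappa(\mathcal P)<2$ and $\|x\|=1$. By Theorem 3.1(i) with $y=0$, there are $d\in\mathcal P$ and $\lambda\ge0$ such that

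$$\|x+\lambda d\|\le1-\frac{2-\kappa(\mathcal P)}n<1.$$

Thus $\mathcal P$ illuminates $B$. The bounds follow from Theorem 5.2 and Table 1. □

*Remark 5.1* Theorem 5.2 also applies to the cube, which needs $2^n$ illuminating directions. So the implication from $\kappa<2$ to illumination fails for general norms. The $L_1$ structure enters through Lemma 3.1.

## 6 Lower Bounds

We now prove the lower bound in (2). It is trivial for $\mu<8$. For $\mu\ge8$, we prove it in a stronger form, in which the point and its active set are prescribed.

**Theorem 6.1** *Let $0<\epsilon\le1$ and $\mu=\min\{m/n,\epsilon^{-1/2}\}\ge8$. There exist $A\in\mathbb Q^{n\times m}$ of rank $n$ and an index set $\mathcal I$ with the following property. For every pattern $\mathcal P$ with fewer than $(\mu/33)^{n-1}$ directions, there is $b\in\mathbb R^m$ such that*

- $\mathcal I(0)=\mathcal I$;
- *the origin is $\mathcal P$-stationary;*
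- $f(0)>(1+\epsilon)f^*$.

*Proof* Let $p:=n-1$, $q:=\lfloor\mu/2\rfloor-1$ and $r:=m-2p(q+1)$. Then

$$q\ge\mu/4,\qquad \epsilon\le1/(4q^2),\qquad r\ge m-p\mu\ge m/n>1.$$

The columns of $A$ are two copies of $e_i-te_n$, for $i=1,\dots,p$ and $t=0,\dots,q$, together with $r$ copies of $(p/r)e_n$. This matrix has rank $n$. Let $\mathcal I$ index the first copies of the columns $e_i-te_n$.

Write $w_{it}(v):=v_i-tv_n$ and $\mathcal Z:=\{\frac12,\frac32,\dots,q-\frac12\}^p$. For $z\in\mathcal Z$, choose $b$ so that the objective function is

$$f_z(v)=\sum_{i,t}\Big(|w_{it}(v)|+|w_{it}(v)-(z_i-t)|\Big)+p\,|v_n-1|.$$

No $z_i-t$ vanishes, so $\mathcal I(0)=\mathcal I$ for every $z$.

Let $\Sigma:=\sum_{i,t}|z_i-t|$, and note that $0<\Sigma\le2pq^2$. The triangle inequality gives $f_z\ge\Sigma$, with equality at $v=(z,1)$. Since $f_z(0)=\Sigma+p$,

$$\frac{f_z(0)}{\min f_z}\ge1+\frac1{2q^2}>1+\epsilon.$$

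It remains to show that a single direction is a descent direction at the origin for only a few of the functions $f_z$. By (4),

$$Df_z(0,v)=\sum_{i,t}\Big(|w_{it}(v)|-\operatorname{sign}(z_i-t)\,w_{it}(v)\Big)-p\,v_n.$$

All terms of the sum are nonnegative. Hence a descent direction has $v_n>0$, and we may assume $v_n=1$. For each $i$, the two terms with $t=z_i\pm\frac12$ add up to

$$2\big(|v_i-z_i|-\tfrac12\big)_+\ge2|v_i-z_i|-1.$$

Thus $Df_z(0,v)<0$ implies $\sum_{i=1}^p|v_i-z_i|<p$.

Fix $v$. The unit cubes centered at the points $z\in\mathcal Z$ satisfying this inequality have disjoint interiors. They lie in an $\ell_1$-ball of radius $3p/2$ in $\mathbb R^p$, so their number is at most $(3p)^p/p!\le(3e)^p$. A pattern that contains a descent direction for each of the $q^p$ functions $f_z$ therefore has at least

$$\left(\frac q{3e}\right)^p\ge\left(\frac\mu{12e}\right)^p\ge\left(\frac\mu{33}\right)^{n-1}$$

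elements. □

*Remark 6.1* Multiplying $b$ by a large positive constant preserves the three conclusions. It also moves every hyperplane not indexed by $\mathcal I$ arbitrarily far from the origin. Hence the bound applies to every deterministic rule that chooses the directions from $A$, $x$ and the hyperplanes within a fixed distance of $x$, such as the rule defining $\Gamma(x,\eta)$ in [7]. It does not apply to rules that use function values or the signs of the other residuals.

*Remark 6.2* The corresponding problem for $\|A^Tx-b\|_\infty$ needs more directions. Let $q\ge2$, and take one copy of each column $e_i-te_n$ above. For $z\in\mathcal Z$, let the residuals be $w_{it}(v)+q$ for $t=z_i+\frac12$, $w_{it}(v)-q$ for $t=z_i-\frac12$, and $w_{it}(v)$ otherwise. The objective function equals $q$ at the origin and $q-\frac12$ at $(z,1)$. Its descent directions at the origin form the cone

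$$\{v:\ (z_i-\tfrac12)v_n<v_i<(z_i+\tfrac12)v_n,\ \ i=1,\dots,n-1\}.$$

These cones are disjoint for different $z$. So the ratio $1+\epsilon$ with $\epsilon=1/(2q)$ requires $(2\epsilon)^{-(n-1)}$ directions.

Finally, exponential growth in $n$ cannot be avoided by accepting a large ratio, even when $m$ is proportional to $n$.

**Theorem 6.2** *There is an absolute constant $c>0$ with the following property. For $n\ge8$ and $m=\lceil4n/3\rceil$, there is $A\in\mathbb R^{n\times m}$ of rank $n$ such that, for $b=0$, every pattern $\mathcal P$ with fewer than $e^{cn}/18$ directions has a nonzero $\mathcal P$-stationary point. Consequently, no such pattern has a finite ratio, and $I(K)\ge e^{cn}/18$.*

*Proof* Let the range of $A^T$ be the subspace $V$ of Proposition 2.3, and set $c:=1/(18C_1^2)$. Form a random set $Z\subset\{1,\dots,m\}$ by including each index independently with probability $2/3$. Markov's inequality gives

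$$\Pr(|Z|\ge n)\le\frac{2m}{3n}\le\frac89+\frac4{9n}\le\frac{17}{18}.$$

For $d\in\mathcal P$ and $w:=A^Td$, the sum $\sum_{j\in Z}|w_j|$ has mean $\frac23\|w\|_1$. By Hoeffding's inequality [21],

$$\Pr\Big(\sum_{j\in Z}|w_j|\le\tfrac12\|w\|_1\Big)\le\exp\Big(-\frac{\|w\|_1^2}{18\|w\|_2^2}\Big)\le e^{-cn}.$$

By the union bound, there is a set $Z$ with $|Z|<n$ such that

$$\sum_{j\in Z}|a_j^Td|>\sum_{j\notin Z}|a_j^Td|\qquad\text{for all }d\in\mathcal P.$$

Choose $x\ne0$ orthogonal to $a_j$ for all $j\in Z$. Then (4) gives $Df(x,d)>0$ for all $d\in\mathcal P$, while $f(x)>0=f^*$. In particular, no direction of $\mathcal P$ illuminates the boundary point $x/\|x\|_A$ of $K$. □

## 7 Concluding Remarks

A fixed pattern has a guarantee on problem (1) that the general nonsmooth theory does not provide. The guarantee depends only on how well the pattern approximates the unit ball of $\|\cdot\|_A$. It requires no detection of active hyperplanes and no special treatment of degenerate points. The bounds (2) determine the necessary number of directions up to a constant factor per dimension.

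These results concern the size of patterns. We do not claim that the patterns of Sect. 5 can be computed efficiently, and at nondegenerate points the $2n$ directions of [7] are much cheaper.

Two questions remain open. The first is the exponential rate of the number of directions needed for a finite ratio, whose base lies between $e^c$ and $1.77$. The second is the illumination conjecture for polar zonoids of dimension $4\le n\le8$; lower dimensions are covered by the theorems of Levi and Lassak (see [10]). Since Lemma 5.1 makes no use of the $L_1$ structure, both questions might yield to a construction that does.
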